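\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spanning}{\operatorname{span}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\temp}{\mathrm{temp}}
\newcommand{\spat}{\mathrm{spat}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Ut}{\mathbb{U}^{\mathrm{temp}}}
\newcommand{\Us}{\mathbb{U}^{\mathrm{spat}}}

\newtheorem{theorem}{Theorem}[section]
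\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Spectral decomposition of spatio-temporal random walks using conditional expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities in a time-evolving network can be found from the eigenvectors of a random walk that moves between nodes and between snapshots. Bla\v{s}kovi\'c, Conrad, Klus and Djurdjevac Conrad proved that the transition operator of this walk is the sum of a temporal component, whose spectrum is that of the snapshot coupling, and a spatial component, whose eigenvectors have zero mean in every snapshot. We give a simpler proof. Each block of the operator is a multiple of a conditional expectation, and a conditional expectation fixes constants and preserves means. These two facts give the decomposition without a stationary distribution, detailed balance or a spectral expansion. The same reasoning yields the decomposition of the reduced-order model, and we include a short, self-contained proof of its eigenvalue error bound.
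\end{abstract}

\section{Introduction}

Spectral clustering locates the communities of a network by means of the slow modes of a random walk \cite{Luxburg}. If the network changes over time, the walk can be run on a larger state space with one copy of the nodes for each snapshot. Slow modes then have two possible causes: the walker may be trapped in a community, or it may need many steps to travel from early snapshots to late ones. Only the first cause is of interest for clustering, so the two have to be told apart.

Trower, Djurdjevac Conrad and Klus \cite{Trower} derived such a space--time walk from multi-view canonical correlation analysis, coupling consecutive snapshots. Bla\v{s}kovi\'c, Conrad, Klus and Djurdjevac Conrad \cite{BCKD} extended the construction to a general coupling matrix $H$. Their main theorem \cite[theorem~3.10]{BCKD} separates the two kinds of modes exactly. For $M$ snapshots on $N$ nodes, $M$ eigenvectors of the transition matrix $\bC_H$ are constant on snapshots and come from $H$, and the other $MN-M$ have zero mean on every snapshot. The proof in \cite{BCKD}, which is the only one we know of, draws on four lemmas: reversibility of $H$, stochasticity of $\bC_H$, reversibility of $\bC_H$, and orthogonality of an averaging projection. It combines them with spectral expansions of $H$ and $\bC_H$ and an adjointness argument.

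Splittings of this kind are familiar for symmetric matrices. The closest is that of Froyland, Kalia and Koltai for the inflated dynamic Laplacian \cite[lemma~3]{FKK}. For multilayer networks, S\'anchez-Garc\'ia, Cozzo and Moreno \cite{SCM} obtain one from the theory of equitable partitions \cite[chapter~9]{GR}. The textbook argument shows that the functions constant on layers form an invariant subspace, and then uses symmetry to pass to its orthogonal complement. To run this argument for $\bC_H$, one still has to construct a weighted inner product, verify detailed balance and identify the complement.

We replace these three steps by taking one expectation. The resulting identities are of a classical type. They are the lumpability condition of Kemeny and Snell \cite{KS} and the intertwining condition of Rogers and Pitman \cite{RP}; see \cite{Buchholz,TK} for related notions of exact lumpability and commutativity. The separation of constant from centered functions is also how the trivial solutions are removed in correspondence analysis \cite{Greenacre}. Our contribution is to observe that both identities can be read off from the definition of $\bC_H$, and that they suffice. No result from these works, and no lemma from \cite{BCKD}, is used in our proofs.

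We prove all three theorems of \cite{BCKD}:
\begin{itemize}
\item[(i)] The main decomposition is theorem~\ref{thm:main}. The argument also applies to couplings for which $\bC_H$ is not self-adjoint in any inner product.
\item[(ii)] The decomposition of the reduced model is theorem~\ref{thm:reduced}. It follows because the Galerkin projection, too, fixes constants and preserves means.
\item[(iii)] The error bound is theorem~\ref{thm:error}. Here a known Rayleigh--Ritz estimate, which we prove in full, takes the place of the majorization theorem cited in \cite{BCKD}.
\end{itemize}

Section~\ref{sec:background} fixes the notation. The main theorem is proved in section~\ref{sec:decomposition}, the reduced model is treated in section~\ref{sec:reduction}, and section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} contains the proofs of two auxiliary lemmas.

\section{Theoretical background}
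\label{sec:background}

We work in the setting of \cite{BCKD}. A temporal network consists of snapshots $G_1,\dots,G_M$ on a common node set $V=\{v_1,\dots,v_N\}$. Snapshot $G_t$ has a nonnegative weighted adjacency matrix $A_t$, an invertible diagonal degree matrix $D_t$, and the transition matrix $S_t=D_t^{-1}A_t$. We identify observables $f\colon V\to\R$ with vectors $\bbf\in\R^N$ and write $\bone$ for the vector of ones.

Let $X_1,\dots,X_M$ be the Markov chain that starts with distribution $\mu_1$ and uses $S_t$ for the step from $X_t$ to $X_{t+1}$. Denote the distribution of $X_t$ by $\mu_t$, and put $D_{\mu_t}=\diag(\bmu_t)$ and $\la f,g\ra_{\mu_t}=\e[f(X_t)g(X_t)]$. All $\mu_t$ are assumed to be strictly positive, as the next definition requires.

\begin{definition}[Transfer operators]
For $t<s$, the multi-step Koopman and reweighted Perron--Frobenius operators have the matrices
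\[
K_{ts}=S_tS_{t+1}\cdots S_{s-1}
\quad\text{and}\quad
T_{ts}=D_{\mu_s}^{-1}K_{ts}^\top D_{\mu_t}.
\]
We set $B_{ts}=K_{ts}$ and $B_{st}=T_{ts}$ for $t<s$, and $B_{tt}=I$.
\end{definition}

For either order of the two times,
\begin{equation}
\label{eq:conditional}
(B_{ts})_{ij}=\mathbb P(X_s=v_j\mid X_t=v_i).
\end{equation}
This is the multi-step transition rule if $t<s$, and Bayes' formula if $t>s$.

\section{Temporal and spatial eigenvectors}
\label{sec:decomposition}

We first recall the operator and then prove the decomposition.

\subsection{Spatio-temporal random walk}

Fix coupling weights $w_{ts}=w_{st}\ge0$ with $w_{tt}=0$ and $r_t=\sum_s w_{ts}>0$. The \emph{coupling matrix} $H\in\R^{M\times M}$ has the entries $h_{ts}=w_{ts}/r_t$. A space--time observable is a vector $\bbf\in\R^{MN}$ made up of snapshot segments $\bbf_1,\dots,\bbf_M\in\R^N$.

\begin{definition}[Spatio-temporal transition operator]
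The matrix $\bC_H\in\R^{MN\times MN}$ is the block matrix with $(t,s)$ block $h_{ts}B_{ts}$. By \eqref{eq:conditional}, it acts as
\begin{equation}
\label{eq:C}
(\bC_H\bbf)_t(v)=\sum_{s=1}^M h_{ts}\,\e[f_s(X_s)\mid X_t=v].
\end{equation}
\end{definition}

Put $R=\sum_t r_t$ and $\pi_t=r_t/R$. The distribution $\nu(v,t)=\pi_t\mu_t(v)$ defines the inner product
\[
\la\bbf,\bg\ra_\nu=\bbf^\top D_\nu\bg=\sum_{t=1}^M\pi_t\la\bbf_t,\bg_t\ra_{\mu_t}.
\]

\begin{lemma}
\label{lem:selfadjoint}
The operator $\bC_H$ is $\nu$-self-adjoint, and $|\la\bbf,\bC_H\bbf\ra_\nu|\le\|\bbf\|_\nu^2$ for all $\bbf$.
\end{lemma}

Self-adjointness is among the hypotheses of \cite[theorem~3.10]{BCKD}; for completeness, we verify it in appendix~\ref{sec:appendix}. In this section it serves only to guarantee that eigenvector bases exist.

\subsection{Spectral decomposition}

For $\bu\in\R^M$, the observable $\bu\otimes\bone$ takes the constant value $u_t$ on snapshot $t$. For $\bbf\in\R^{MN}$, let $\overline{\bbf}\in\R^M$ be the vector of the snapshot means $\e[f_t(X_t)]=\bmu_t^\top\bbf_t$. Define
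\[
\Ut=\{\bu\otimes\bone\mid\bu\in\R^M\},
\qquad
\Us=\{\bg\in\R^{MN}\mid\overline{\bg}=0\}.
\]
Subtracting the means writes every $\bbf$ uniquely as $\bu\otimes\bone+\bg$ with $\bg\in\Us$, and we abbreviate this as $\bbf=(\bu,\bg)$. The two spaces therefore have dimensions $M$ and $MN-M$. The \emph{averaging operator} is $\bPi_\avg\bbf=\overline{\bbf}\otimes\bone$, and $\bPi_\avg^\perp=I-\bPi_\avg$. Thus
\[
\bPi_\avg(\bu,\bg)=(\bu,0),
\qquad
\bPi_\avg^\perp(\bu,\bg)=(0,\bg).
\]

\begin{theorem}[{\cite[theorem~3.10]{BCKD}}]
\label{thm:main}
We have
\[
\bC_H=\bC_H^\temp+\bC_H^\spat,
\quad\text{where}\quad
\bC_H^\temp=\bPi_\avg\bC_H\bPi_\avg,
\quad
\bC_H^\spat=\bPi_\avg^\perp\bC_H\bPi_\avg^\perp.
\]
For every $\lambda$, the $\lambda$-eigenspace of $\bC_H$ is the direct sum of the $\lambda$-eigenspace of $\bC_H^\temp$ in $\Ut$ and that of $\bC_H^\spat$ in $\Us$. Counted with multiplicity, the eigenvalues fall into two classes:
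\begin{itemize}
\item[i)] The $M$ temporal eigenvalues are those of $H$, and so do not depend on the snapshots. Their eigenvectors are the snapshot-wise constant vectors $\bu\otimes\bone$, where $\bu$ is an eigenvector of $H$.
\item[ii)] The other $MN-M$ eigenvalues, the spatial ones, are those of $\bC_H^\spat$ on $\Us$. Their eigenvectors have zero $\mu_t$-mean on every snapshot $t$.
\end{itemize}
There is a basis of $\R^{MN}$ consisting of $M$ temporal and $MN-M$ spatial eigenvectors.
\end{theorem}

\begin{proof}
Conditional expectations fix constants and preserve means, so \eqref{eq:C} gives
\begin{equation}
\label{eq:key}
\bC_H(\bu\otimes\bone)=(H\bu)\otimes\bone
\qquad\text{and}\qquad
\overline{\bC_H\bbf}=H\,\overline{\bbf}.
\end{equation}
By the second identity, $\bC_H$ restricts to an operator $L\colon\Us\to\Us$. Hence
\begin{equation}
\label{eq:blocks}
\bC_H(\bu,\bg)=(H\bu,L\bg),\qquad
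\bC_H^\temp(\bu,\bg)=(H\bu,0),\qquad
\bC_H^\spat(\bu,\bg)=(0,L\bg).
\end{equation}
This is the claimed decomposition. It shows that $\bC_H$ is block diagonal with blocks $H$ and $L$, and that $\bC_H(\bu,\bg)=\lambda(\bu,\bg)$ if and only if $H\bu=\lambda\bu$ and $L\bg=\lambda\bg$. This gives the eigenspaces, i) and ii). The last assertion holds because a self-adjoint operator has an eigenbasis on each invariant subspace.
\end{proof}

\begin{remark}
\label{rem:reading}
In \cite{BCKD}, the eigenpairs of $\bC_H$ are said to coincide with those of the two components. As the counts $M$ and $MN-M$ indicate, each component is to be taken on its own subspace. For $\lambda\ne0$ this is automatic by \eqref{eq:blocks}. For $\lambda=0$ it is necessary, because each component vanishes on the other subspace. The further comment in \cite{BCKD} that spatial eigenvectors reflect community structure is an interpretation of ii).
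\end{remark}

\begin{remark}
\label{rem:matrix}
Block by block, \eqref{eq:key} comes from $B_{ts}\bone=\bone$ and $\bmu_t^\top B_{ts}=\bmu_s^\top$. By \eqref{eq:blocks}, the $(t,s)$ block of $\bC_H^\temp$ is $h_{ts}\bone\bmu_s^\top$. The proof in \cite{BCKD} gives $\bC_H^\temp$ as $H\otimes\bone\bone^\top$, which omits the weights $\bmu_s$; the statement of the theorem is not affected. The two classes of eigenvectors are also $\nu$-orthogonal, since $\la\bu\otimes\bone,\bg\ra_\nu=\sum_t\pi_tu_t\bmu_t^\top\bg_t=0$ for $\bg\in\Us$.
\end{remark}

\begin{remark}
Apart from their last sentences, the theorem and its proof hold for every real matrix $H$. If \eqref{eq:C} is taken as the definition, they also hold for every joint distribution of $X_1,\dots,X_M$ with positive marginals. For instance, let $h_{t,t+1}=1$ for $t<M$ and let all other entries vanish. Then $\bC_H$ is nonzero and nilpotent, so it is not self-adjoint in any inner product, and the argument by orthogonal complements is unavailable.
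\end{remark}

\begin{example}
\label{ex:small}
Let $M=N=2$, let $\mu_1$ be uniform, and let $A_1=\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$. Then
\[
H=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
K_{12}=\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix},\quad
\bmu_2=\begin{bmatrix}5/8\\3/8\end{bmatrix},\quad
T_{12}=\begin{bmatrix}3/5&2/5\\1/3&2/3\end{bmatrix}.
\]
The centered observables on the two snapshots are spanned by $\bg_1=[1,-1]^\top$ and $\bg_2=[3,-5]^\top$, respectively. Since $K_{12}\bg_2=\bg_1$ and $T_{12}\bg_1=\bg_2/15$, the spatial eigenvalues are $\pm1/\sqrt{15}$. The temporal eigenvalues are $\pm1$.
\end{example}

\section{Model reduction}
\label{sec:reduction}

The reduced model of \cite{BCKD} confines each snapshot segment to a prescribed subspace. We show that \eqref{eq:blocks} keeps its form under this restriction, and then compare the spatial eigenvalues.

\subsection{Galerkin projection}

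For each $t$, let $\cW_t\subseteq\R^N$ be a subspace with $\bone\in\cW_t$, and let the columns of $W_t$ be a basis of it. Put $\bW=\diag(W_1,\dots,W_M)$, and let $\cW$ be its column space and $d=\dim\cW$. If $P_t$ is the $\mu_t$-orthogonal projection onto $\cW_t$, then $\bPi_\cW=\diag(P_1,\dots,P_M)$ is the $\nu$-orthogonal projection onto $\cW$. The \emph{compression} of an operator $\bZ$ on $\R^{MN}$ is $\bPi_\cW\bZ|_\cW$. We identify it with its matrix in the basis $\bW$,
\[
\widehat\bZ=(\bW^\top D_\nu\bW)^{-1}\bW^\top D_\nu\bZ\bW.
\]
The reduced operator of \cite{BCKD} is $\widehat\bC_H$. Since $\Ut\subseteq\cW$, we have $\cW=\Ut\oplus\cW^\spat$, where $\cW^\spat=\cW\cap\Us$ has dimension $d-M$.

\begin{theorem}[{\cite[theorem~4.5]{BCKD}}]
\label{thm:reduced}
The compressions of $\bC_H$, $\bC_H^\temp$, $\bC_H^\spat$, $\bPi_\avg$ and $\bPi_\avg^\perp$ satisfy
\[
\widehat\bC_H=\widehat\bC_H^\temp+\widehat\bC_H^\spat,\qquad
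\widehat\bC_H^\temp=\widehat\bPi_\avg\widehat\bC_H\widehat\bPi_\avg,\qquad
\widehat\bC_H^\spat=\widehat\bPi_\avg^\perp\widehat\bC_H\widehat\bPi_\avg^\perp.
\]
The spectral radius of $\widehat\bC_H$ is $1$. Each eigenspace of $\widehat\bC_H$ is the direct sum of the corresponding eigenspaces of $\widehat\bC_H^\temp$ in $\Ut$ and of $\widehat\bC_H^\spat$ in $\cW^\spat$. A complete set of eigenpairs consists of
\begin{itemize}
\item[i)] the $M$ temporal eigenpairs of $\bC_H$, with the eigenvectors expressed in the basis $\bW$;
\item[ii)] $d-M$ spatial eigenpairs, those of $\widehat\bC_H^\spat$ on $\cW^\spat$. These are the Rayleigh--Ritz approximations from $\cW^\spat$ to the spatial eigenpairs of $\bC_H$.
\end{itemize}
\end{theorem}

\begin{proof}
Because $\bone\in\cW_t$, we have $P_t\bone=\bone$ and $\la\bone,\bbf_t-P_t\bbf_t\ra_{\mu_t}=0$. So $P_t$ fixes constants and preserves means. It follows that $\bPi_\cW(\bu,\bg)=(\bu,Q\bg)$, where $Q$ is the $\nu$-orthogonal projection of $\Us$ onto $\cW^\spat$. Applying $\bPi_\cW$ to \eqref{eq:blocks} gives, for $(\bu,\bg)\in\cW$,
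\[
\widehat\bC_H(\bu,\bg)=(H\bu,QL\bg),\quad
\widehat\bC_H^\temp(\bu,\bg)=(H\bu,0),\quad
\widehat\bC_H^\spat(\bu,\bg)=(0,QL\bg).
\]
Likewise, $\widehat\bPi_\avg(\bu,\bg)=(\bu,0)$ and $\widehat\bPi_\avg^\perp(\bu,\bg)=(0,\bg)$. The three identities and the splitting of the eigenspaces can now be read off as before. On $\cW$, the operators $\widehat\bC_H$ and $\bC_H$ define the same bilinear form. By lemma~\ref{lem:selfadjoint}, $\widehat\bC_H$ is therefore self-adjoint with spectrum in $[-1,1]$, and it has an eigenbasis on each of the two summands. The eigenvalue $1$ occurs because $H\bone=\bone$.
\end{proof}

\subsection{Error bound}

The following estimate is known. It is a consequence of an inequality recalled by Knyazev and Argentati \cite[(2.10)]{KA}; see also \cite{KO}. We prove it directly in appendix~\ref{sec:appendix}, using the same projected trial space as \cite{KA}.

\begin{lemma}
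\label{lem:ritz}
Let $A$ be a self-adjoint, positive semidefinite operator on a finite-dimensional real inner product space, with eigenvalues $a_1\ge a_2\ge\cdots$ and corresponding orthonormal eigenvectors $x_1,x_2,\dots$. Let $Q$ be the orthogonal projection onto a subspace $\mathcal Y$, and let $\widehat a_1\ge\widehat a_2\ge\cdots$ be the eigenvalues of $QA|_{\mathcal Y}$. For $1\le m\le\dim\mathcal Y$,
\[
(1-\varepsilon)\,a_m\le\widehat a_m\le a_m,
\qquad\text{where}\quad
\varepsilon=\sum_{i=1}^m\|x_i-Qx_i\|^2.
\]
\end{lemma}

\begin{theorem}[{cf.\ \cite[theorem~4.7]{BCKD}}]
\label{thm:error}
Let $\lambda_i^\spat$ and $\widehat\lambda_i^\spat$ be the spatial eigenvalues of $\bC_H$ and $\widehat\bC_H$ in decreasing order, and let $\bbf^{\spat,i}$ be corresponding $\nu$-orthonormal spatial eigenvectors of $\bC_H$. For $1\le m\le d-M$,
\begin{align*}
0\le\lambda_m^\spat-\widehat\lambda_m^\spat
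&\le(1+\lambda_m^\spat)\sum_{i=1}^m\|(I-\bPi_\cW)\bbf^{\spat,i}\|_\nu^2\\
&=(1+\lambda_m^\spat)\sum_{i=1}^m\sum_{t=1}^M\pi_t\|(I-P_t)\bbf_t^{\spat,i}\|_{\mu_t}^2.
\end{align*}
\end{theorem}

\begin{proof}
By lemma~\ref{lem:selfadjoint}, $A=I+L$ is self-adjoint and positive semidefinite on $\Us$. Apply lemma~\ref{lem:ritz} with $\mathcal Y=\cW^\spat$, so that $Q=\bPi_\cW|_{\Us}$, $a_i=1+\lambda_i^\spat$ and $\widehat a_i=1+\widehat\lambda_i^\spat$. The final equality is the definition of $\|\cdot\|_\nu$.
\end{proof}

\begin{remark}
The bound in \cite{BCKD} has the factor $1+\lambda_1^\spat$, and it follows because $\lambda_m^\spat\le\lambda_1^\spat$. It is stated there for $m\le d$, although the reduced model has only $d-M$ spatial eigenvalues. One may instead list all eigenvalues of $\bC_H^\spat$ and $\widehat\bC_H^\spat$, including the $M$ zeros on $\Ut$. The bound then holds for all $m\le d$: apply lemma~\ref{lem:ritz} with $\mathcal Y=\cW$ and $A=I+\bC_H^\spat$. By remark~\ref{rem:matrix}, this $A$ is the orthogonal direct sum of $I$ and $I+L$, so the lemma applies.
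\end{remark}

\paragraph{Continuation of example~\ref{ex:small}.}
\begin{itshape}
Take $\cW_1=\R^2$ and $\cW_2=\spanning\{\bone\}$. Then $\widehat\lambda_1^\spat=0$. The leading spatial eigenvector has the segments $\bg_1$ and $\bg_2/\sqrt{15}$, and its squared projection error is $1/2$. Theorem~\ref{thm:error} thus reads $\lambda_1^\spat\le(1+\lambda_1^\spat)/2$. If we replace $A_1$ by the identity matrix, the bound has the same form with $\lambda_1^\spat=1$, and equality holds.
\end{itshape}

\section{Conclusion}
\label{sec:conclusion}

The separation of temporal and spatial eigenvectors comes from the two identities \eqref{eq:key}: the operator $\bC_H$ acts through $H$ both on snapshot-wise constants and on snapshot means. A Galerkin projection whose range contains the constants leaves this structure intact. Reversibility enters only afterwards, to provide eigenbases and eigenvalue estimates. The decomposition is therefore also available for directed snapshot couplings and for walks with memory. We have not examined whether the spatial eigenvectors are useful for clustering in those settings.

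\appendix

\section{Proofs of the auxiliary lemmas}
\label{sec:appendix}

\begin{proof}[Proof of lemma~\ref{lem:selfadjoint}]
By \eqref{eq:C} and $\pi_th_{ts}=w_{ts}/R$,
\[
\la\bbf,\bC_H\bg\ra_\nu=\frac1R\sum_{t,s=1}^M w_{ts}\,\e[f_t(X_t)\,g_s(X_s)],
\]
which is symmetric in $\bbf$ and $\bg$. For $\bg=\bbf$, the inequality $|xy|\le(x^2+y^2)/2$ bounds its absolute value by $R^{-1}\sum_t r_t\,\e[f_t(X_t)^2]=\|\bbf\|_\nu^2$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:ritz}]
The Courant--Fischer theorem \cite[section~4.2]{HJ} states that
\[
a_m=\max_{\dim\mathcal Z=m}\ \min_{0\ne y\in\mathcal Z}\frac{\la y,Ay\ra}{\|y\|^2}.
\]
The same formula, with $\mathcal Z$ restricted to subspaces of $\mathcal Y$, gives $\widehat a_m$. Hence $0\le\widehat a_m\le a_m$, and we may assume $\varepsilon<1$.

Let $x=\sum_{i\le m}c_ix_i$ be a unit vector in $\mathcal F=\spanning\{x_1,\dots,x_m\}$, and put $y=Qx$. The triangle and Cauchy--Schwarz inequalities give
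\[
\|x-y\|^2\le\Big(\sum_{i=1}^m|c_i|\,\|x_i-Qx_i\|\Big)^2\le\varepsilon,
\]
so $\la x,y\ra=\|y\|^2\ge1-\varepsilon>0$. In particular, $Q\mathcal F$ has dimension $m$. Since all $a_i$ are nonnegative, a second use of Cauchy--Schwarz yields
\[
\la y,Ay\ra\ge a_m\sum_{i=1}^m\la x_i,y\ra^2\ge a_m\la x,y\ra^2=a_m\|y\|^4\ge(1-\varepsilon)\,a_m\|y\|^2.
\]
Choosing $\mathcal Z=Q\mathcal F$ gives $\widehat a_m\ge(1-\varepsilon)\,a_m$.
\end{proof}

\end{document}
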